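\documentclass[a4paper, 12pt, oneside]{article}
\usepackage[top=3cm, bottom=3cm, left=2cm, right=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{axiom}{Axiom}
\newtheorem{example}{Example}

\newcommand{\abap}{ABA$^+$}
\newcommand{\A}{\mathcal{A}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\att}{\leadsto}
\newcommand{\Def}{\mathit{Def}}
\newcommand{\contr}[1]{\overline{#1}}

\title{Flat \abap\ with Weak Contraposition:\\ Short Proofs and a Necessary Chain Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\setlist{nolistsep}
\maketitle

\begin{abstract}
We give a short proof, based on one invariant, of the theorem of \v Cyras and Toni on flat \abap\ frameworks satisfying Weak Contraposition, and we correct its statement for infinite frameworks.
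For all such frameworks we prove that preferred and complete extensions exist and that the grounded extension is complete.
The remaining claims are the Fundamental Lemma, completeness of preferred extensions, and uniqueness and completeness of the ideal extension.
We prove these whenever every infinite ascending chain of preferences is cofinal, and so for all finite frameworks.
On every preference ordering that violates this condition, the original statement has a counterexample.
\end{abstract}

\section{Introduction}
\label{sec:intro}

In Assumption-Based Argumentation (ABA) \cite{BDKT97}, a set of assumptions attacks an assumption by deducing its contrary.
\v Cyras and Toni \cite{CT16} extended ABA with preferences over assumptions.
In their formalism, \abap, an attack is reversed if it relies on an assumption less preferred than its target.
A set can then be attacked although none of its members is, and the usual relationships among semantics break down.
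The following illustration is adapted from \cite[Example 10]{CT16}.

\begin{example}[Alarm]
\label{ex:alarm}
An engineer assumes that a thermometer ($\alpha$), an alarm ($\beta$) and a pressure gauge ($\gamma$) are working.
The readings of the thermometer and the gauge together imply that the alarm is faulty, but she trusts the alarm more than the thermometer.
So $\{\beta\}$ attacks $\{\alpha,\gamma\}$.
No single assumption is attacked, yet the three cannot be held together, and there is no complete extension.
The difficulty disappears if she adds that the alarm and the gauge together discredit the thermometer.
\end{example}

\emph{Weak Contraposition} requires such additional deductions to exist.
The main result about it \cite[Theorem 14]{CT16} states that if a flat framework satisfies Weak Contraposition, then
(i) a preferred extension exists,
(ii) all preferred extensions are complete,
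(iii) a complete extension exists,
(iv) the grounded extension is unique and complete, and
(v) the ideal extension is unique and complete.
It is derived from a version of Dung's Fundamental Lemma \cite[Lemma 13]{CT16}, whose proof follows two sequences of deductions through a case analysis of normal and reverse attacks.

We replace that analysis with one invariant.
Call a set \emph{firm} if it defends each of its members and, whenever it attacks a superset of itself, one of the added assumptions is attacked by the rest of that superset.
It takes a few lines to show that firm sets are admissible, and a few more to show that they stay firm when a defended assumption is added.

We prove (i), (iii) and (iv) exactly as stated.
Claims (ii) and (v) and the Fundamental Lemma cannot be proved as stated, because they are false for some infinite frameworks.
We prove them provided that every infinite ascending chain of preferences eventually exceeds each assumption, which is automatic when there are finitely many assumptions.
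No weaker condition on the preference ordering suffices.

Section \ref{sec:background} recalls \abap, and section \ref{sec:wcp} extracts the one consequence of Weak Contraposition that we need.
Section \ref{sec:properties} contains the theorem and the counterexamples.
Earlier work is discussed in section \ref{sec:comparison}, and section \ref{sec:conclusion} concludes.
The only external result used is Zorn's Lemma.

\section{Background}
\label{sec:background}

The definitions are those of \cite{CT16}.
Since only one attack relation occurs here, we drop the prefix `$<$-' used there.

An \emph{\abap\ framework} $\F=(\LL,\R,\A,\contr{\phantom{a}},\leqslant)$ consists of:
\begin{itemize}
\item a set $\LL$ of sentences, and a set $\R$ of rules $\varphi_0\leftarrow\varphi_1,\ldots,\varphi_m$ over $\LL$, where $m\geqslant0$ and an empty body is written $\top$;
\item a non-empty set $\A\subseteq\LL$ of \emph{assumptions}, each $\alpha\in\A$ having a \emph{contrary} $\contr{\alpha}\in\LL$;
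\item a transitive relation $\leqslant$ on $\A$.
\end{itemize}
All of these may be infinite.
We write $\alpha<\beta$, and say that $\alpha$ is \emph{below} $\beta$, if $\alpha\leqslant\beta$ and $\beta\nleqslant\alpha$.
The relation $<$ is transitive and asymmetric.
A member of a set is \emph{minimal} if no member is below it.

We write $A\vdash\varphi$ if there is a \emph{deduction} of $\varphi$ with \emph{support} $A$.
This is a finite tree with root $\varphi$, in which the children of each inner node form the body of a rule with that node as head, and whose leaves other than $\top$ make up $A$.\footnote{This is how supports are used in the examples of \cite{CT16}.
If supports may also contain unused assumptions, then Lemmas \ref{lem:exchange}--\ref{lem:fundamental} and Theorem \ref{thm:main} hold with the same proofs.
Example \ref{ex:chain}, on the ordering $s_0<s_1<\cdots<\alpha$, also remains a counterexample: to check Weak Contraposition, take the least member of the support.}
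$\F$ is \emph{flat} if no set of assumptions deduces an assumption outside itself.
We consider only flat frameworks, for which the closure conditions in \cite{CT16} are vacuous.

For $X,Y\subseteq\A$, we say that $Y$ \emph{attacks} $X$, written $Y\att X$, if
\begin{itemize}
\item $A\vdash\contr{x}$ for some $x\in X$ and some $A\subseteq Y$ with no member below $x$ (\emph{normal attack}), or
\item $A\vdash\contr{y}$ for some $y\in Y$ and some $A\subseteq X$ with a member below $y$ (\emph{reverse attack}).
\end{itemize}
A set $S\subseteq\A$ is \emph{conflict-free} if it does not attack itself.
It \emph{defends} $X$ if it attacks every set that attacks $X$.
Further, $S$ is:
\begin{itemize}
\item \emph{admissible} if it is conflict-free and defends itself;
\item a \emph{preferred} extension if it is $\subseteq$-maximal among admissible sets;
\item a \emph{complete} extension if it is admissible and includes every set that it defends;
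\item the \emph{grounded} extension if it is the intersection of the complete extensions;
\item an \emph{ideal} extension if it is $\subseteq$-maximal among the admissible sets included in every preferred extension.
\end{itemize}

We abbreviate $X\cup\{y\}$ to $X+y$, $X\setminus\{x\}$ to $X-x$, and $Y\att\{x\}$ to $Y\att x$.
Let
\[
\Def(S)=\{\alpha\in\A : S\text{ defends }\{\alpha\}\}.
\]
Two facts are immediate from the definition of attack.
Attacks are \emph{monotonic}: they persist when either side is enlarged.
They also have \emph{finite witnesses}: if $Y\att X$, then a finite subset of $Y$ attacks a finite subset of $X$.

We use monotonicity without comment.
It implies that $\Def$ is monotonic, and that every set defended by $S$ is included in $\Def(S)$.
Hence an admissible set $S$ satisfies $S\subseteq\Def(S)$, and it is complete iff $\Def(S)\subseteq S$.

\section{Weak Contraposition}
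\label{sec:wcp}

The following is Axiom 4 of \cite{CT16}.

\begin{axiom}
$\F$ satisfies \textbf{Weak Contraposition} if, whenever $A\vdash\contr{y}$ with $A\subseteq\A$, $y\in\A$ and some member of $A$ below $y$, there are a minimal member $x$ of $\{a\in A:a<y\}$ and a set $A'\subseteq A-x+y$ such that $A'\vdash\contr{x}$.
\end{axiom}

From now on, $\F$ is a flat \abap\ framework satisfying Weak Contraposition.
The axiom turns an attack on a set into an attack on one of its members.

\begin{lemma}[Exchange]
\label{lem:exchange}
If $Y\att X$, then there is $x\in X$ such that
\begin{enumerate}[label=(\alph*)]
\item $Y\att x$, or
\item $X-x+y\att x$ for some $y\in Y$ with $x<y$.
\end{enumerate}
If $Y$ attacks no proper subset of $X$, then in (b) we may take $x$ minimal in $X$.
\end{lemma}

\begin{proof}
A normal attack gives (a).
For a reverse attack through $A\vdash\contr{y}$, take $x$ and $A'$ from Weak Contraposition.
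By transitivity $x$ is minimal in $A$, and by asymmetry $y\not<x$.
So $A'$ attacks $x$ normally, which gives (b).
For the last claim, $Y\att A$ forces $A=X$.
\end{proof}

The rest of the proof refers neither to deductions nor to the two kinds of attack.

\section{Properties of Flat \abap\ Frameworks}
\label{sec:properties}

We first study the invariant, then derive the relationships among semantics, and finally show that the condition needed for two of them cannot be weakened.

\subsection{Firm Sets}
\label{subsec:firm}

\begin{definition}
A \textbf{culprit} of $X\subseteq\A$ is an assumption $x\in X$ such that $X-x\att x$.
A set $S\subseteq\A$ is \textbf{firm} if $S\subseteq\Def(S)$ and every $X\supseteq S$ attacked by $S$ has a culprit outside $S$.
\end{definition}

Note that a culprit of $X$ is a culprit of every superset of $X$.

\begin{example}[Example \ref{ex:alarm} continued]
Take the rules $\contr{\beta}\leftarrow\alpha,\gamma$ and $\contr{\alpha}\leftarrow\beta,\gamma$, with $\alpha<\beta$.
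The set $\{\beta\}$ is unattacked.
The only superset that it attacks is $\{\alpha,\beta,\gamma\}$, which has the culprit $\alpha$.
So $\{\beta\}$ is firm.
Without the second rule, there would be no culprit.
\end{example}

Firmness yields both conflict-freeness and self-defence.

\begin{lemma}
\label{lem:admissible}
Every firm set $S$ is admissible.
\end{lemma}

\begin{proof}
Taking $X=S$ in the definition shows that $S$ is conflict-free.
Let $B\att S$.
By Lemma \ref{lem:exchange}, some member of $S$ is attacked by $B$, or by $S+y$ for some $y\in B$.
As $S\subseteq\Def(S)$, we get $S\att B$ or $S\att S+y$.
In the latter case $S+y$ has a culprit outside $S$, which must be $y$.
Then $S\att y$, and again $S\att B$.
\end{proof}

Firm sets can be built up one assumption at a time.

\begin{lemma}
\label{lem:growth}
\leavevmode
\begin{enumerate}[label=(\roman*)]
\item If $S$ is firm and $\alpha\in\Def(S)$, then $S+\alpha$ is firm.
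\item The empty set is firm, and so is the union of any non-empty $\subseteq$-chain of firm sets.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Put $T=S+\alpha$, so that $T\subseteq\Def(S)\subseteq\Def(T)$.
Let $T\att X\supseteq T$.
By Lemma \ref{lem:exchange}, some $x\in X$ is attacked by $T$ or by $X-x$.
If $x\notin T$, then $x$ is the required culprit.
Otherwise $X\att x$ and $x\in\Def(S)$, so $S\att X$, and $X$ has a culprit outside $S$.
We are done unless this culprit is $\alpha$.
In that case $X-\alpha\att\alpha$, so $S\att X-\alpha\supseteq S$.
Hence $X-\alpha$ has a culprit outside $S$, which is a culprit of $X$ outside $T$.

(ii) If $\emptyset\att X$, then case (a) of Lemma \ref{lem:exchange} applies and gives a culprit.
Now let $S$ be the union of a non-empty chain of firm sets.
Then $S\subseteq\Def(S)$.
If $S\att X\supseteq S$, choose finite sets $Y\subseteq S$ and $W\subseteq X$ with $Y\att W$, and a member $S'$ of the chain that includes $Y\cup(W\cap S)$.
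Since $S'\att S'\cup W$, the set $S'\cup W$ has a culprit in $W\setminus S'=W\setminus S$.
This is a culprit of $X$ outside $S$.
\end{proof}

\subsection{Relationship Among Semantics}
\label{subsec:semantics}

Lemmas \ref{lem:admissible} and \ref{lem:growth} suffice for the grounded extension.
For preferred and ideal extensions we also need every admissible set to be firm.
This is where the ordering matters.

\begin{axiom}
The ordering $\leqslant$ satisfies \textbf{the Chain Condition} if every infinite chain $s_0<s_1<\cdots$ in $\A$ is cofinal, that is, each $\alpha\in\A$ is below some $s_i$.
\end{axiom}

The condition holds vacuously if there is no infinite ascending chain, and in particular if $\A$ is finite.
It also holds for the usual ordering of the natural numbers.

\begin{lemma}
\label{lem:firm}
Assume the Chain Condition.
If $S$ is conflict-free and $S\subseteq\Def(S)$, then $S$ is firm.
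\end{lemma}

\begin{proof}
Suppose that $S\att X\supseteq S$ and that $X$ has no culprit outside $S$.
Take $W\subseteq X$ of least size with $S\att W$.
Then $W$ is finite and, as $S$ is conflict-free, contains some $\alpha\notin S$.

By Lemma \ref{lem:exchange}, some $x\in W$ is attacked by a set $Z$, where either (a) $Z=S$, or (b) $Z=W-x+y$ with $x<y\in S$ and $x$ minimal in $W$.
If $x$ were outside $S$, it would be a culprit of $X$.
So $x\in S\subseteq\Def(S)$, whence $S\att Z$.
This excludes (a).
Thus $Z$ is again a subset of $X$ of least size attacked by $S$, and it still contains $\alpha$.

We can therefore repeat the step forever.
Regard $W$ as a finite list, in which each step overwrites one entry $x$ by some $y>x$.
Some position is overwritten infinitely often, and its values form an infinite ascending chain.
Each value, when overwritten, is minimal in a set containing $\alpha$.
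So $\alpha$ is below none of them, contradicting the Chain Condition.
\end{proof}

\begin{lemma}[Fundamental Lemma]
\label{lem:fundamental}
Assume the Chain Condition.
If $S$ is admissible and $\alpha,\alpha'\in\Def(S)$, then $S+\alpha$ is admissible and $\alpha'\in\Def(S+\alpha)$.
\end{lemma}

\begin{proof}
$S$ is firm by Lemma \ref{lem:firm}.
So $S+\alpha$ is firm by Lemma \ref{lem:growth}(i), and admissible by Lemma \ref{lem:admissible}.
The second claim is monotonicity of $\Def$.
\end{proof}

We can now state the main result, with its parts numbered as in \cite[Theorem 14]{CT16}.
It follows from the lemmas by the short maximality arguments in Appendix A.

\begin{theorem}
\label{thm:main}
Let $\F$ be a flat \abap\ framework satisfying Weak Contraposition.
\begin{enumerate}[label=(\roman*)]
\item A preferred extension exists.
\item Under the Chain Condition, all preferred extensions are complete.
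\item A complete extension exists.
\item There is exactly one grounded extension, and it is complete.
\item Under the Chain Condition, there is exactly one ideal extension, and it is complete.
\end{enumerate}
\end{theorem}

\subsection{Necessity of the Chain Condition}
\label{subsec:necessity}

In \cite{CT16}, the Fundamental Lemma and parts (ii) and (v) are stated for arbitrary orderings.
We now show that they fail in that generality.
In both examples below, $\LL$ consists of the assumptions and a separate new contrary for each, and the frameworks are flat.

\begin{example}[Preferred and ideal extensions that are not complete]
\label{ex:chain}
Let $\leqslant$ be any transitive relation on a set $\A$ that violates the Chain Condition.
So there are a chain $s_0<s_1<\cdots$ and an assumption $\alpha$ that is below no $s_i$.
In particular, $\alpha$ is not in the chain.
The simplest instance is the total ordering $s_0<s_1<\cdots<\alpha$.
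Take the rules
\[
\contr{s_i}\leftarrow\alpha,s_j\qquad(i\neq j).
\]
The support of $\{\alpha,s_j\}\vdash\contr{s_i}$ has a member below $s_i$ exactly when $j<i$, and then $s_j$ is the only such member.
Since $\{\alpha,s_i\}\vdash\contr{s_j}$, Weak Contraposition holds.
Up to enlarging either side, the attacks are
\begin{equation}
\label{eq:attacks}
\{\alpha,s_i\}\att\{s_j\}\quad\text{and}\quad\{s_i\}\att\{\alpha,s_j\}\qquad(j<i).
\end{equation}

The set $S=\A-\alpha$ is conflict-free.
Each of its attackers includes some $\{\alpha,s_i\}$, which $\{s_{i+1}\}$ attacks.
So $S$ is admissible.
Since $\{\alpha\}$ is unattacked, every set defends it.
But $S+\alpha=\A$ is not conflict-free.
Hence the Fundamental Lemma fails, and $S$ is preferred but not complete.
Every ideal extension is included in $S$, so it omits $\alpha$ and is not complete either.
\end{example}

This determines the orderings for which the original statements hold.

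\begin{proposition}
\label{prop:sharp}
For a transitive relation $\leqslant$ on a non-empty set $\A$, the following are equivalent, where (b)--(d) are asserted of all flat frameworks on $(\A,\leqslant)$ satisfying Weak Contraposition:
\begin{enumerate}[label=(\alph*)]
\item $\leqslant$ satisfies the Chain Condition;
\item $S+\alpha$ is admissible whenever $S$ is admissible and $\alpha\in\Def(S)$;
\item all preferred extensions are complete;
\item there is exactly one ideal extension, and it is complete.
\end{enumerate}
\end{proposition}

\begin{proof}
By Lemma \ref{lem:fundamental} and Theorem \ref{thm:main}, (a) implies the others.
If (a) fails, Example \ref{ex:chain} refutes each of them.
\end{proof}

Without the Chain Condition, even uniqueness of the ideal extension can fail.

\begin{example}[Two ideal extensions]
\label{ex:ideal}
Start from Example \ref{ex:chain} on the ordering $s_0<s_1<\cdots<\alpha$, so that $S=\{s_0,s_1,\ldots\}$.
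Add assumptions $\gamma$ and $\delta$, each comparable with no other assumption, and the rules
\[
\contr{\alpha}\leftarrow s_0,s_1,\qquad
\contr{\alpha}\leftarrow\gamma,\qquad
\contr{\alpha}\leftarrow\delta,\qquad
\contr{\gamma}\leftarrow\delta,\qquad
\contr{\delta}\leftarrow\gamma.
\]
Weak Contraposition still holds, because $\{\alpha,s_1\}\vdash\contr{s_0}$.
In addition to \eqref{eq:attacks}, we now have $\{\alpha\}\att\{s_0,s_1\}$, while $\{\gamma\}$ and $\{\delta\}$ attack each other and $\{\alpha\}$.

An admissible set containing $\alpha$ would have to attack $\{\gamma\}$, so it would contain $\delta$ and attack itself.
Hence every admissible set is included in $S+\gamma$ or in $S+\delta$.
The set $S+\gamma$ is admissible, since it is conflict-free and each of its attackers contains $\alpha$ or $\delta$.
By symmetry, so is $S+\delta$.
These two sets are therefore the preferred extensions, and their intersection is $S$.

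Now $S$ is not admissible, since it does not attack its attacker $\{\alpha\}$.
But $S-s_0$ and $S-s_1$ are admissible: each attacker of either includes some $\{\alpha,s_i\}$ with $i\geqslant1$, which $\{s_{i+1}\}$ attacks.
So both are ideal extensions.
\end{example}

\section{Comparison}
\label{sec:comparison}

\subsection{Earlier Proofs}

The closest proofs are those of \v Cyras and Toni, under Contraposition in \cite[Lemma 3]{CT16nmr} and under Weak Contraposition in \cite[Appendix A]{CT16}.
Both treat conflict-freeness and self-defence of $S+\alpha$ separately.
For each property they distinguish normal from reverse attacks and construct a sequence of deductions, which is said to terminate because deductions are finite and $<$ is asymmetric.
Under Weak Contraposition this is not enough: in Example \ref{ex:chain} the construction can run through $\{\alpha,s_1\},\{\alpha,s_2\},\ldots$ forever.

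In our proof, deductions are handled once, in Lemma \ref{lem:exchange}, and both halves of admissibility come from firmness.
There is a single termination argument, in Lemma \ref{lem:firm}, and parts (i), (iii) and (iv) of the theorem do not use it.
That lemma also shows directly that a conflict-free union of admissible sets is admissible, as (v) requires.
Finally, \cite{CT16} obtains the grounded extension as $\bigcup_{i\in\mathbb{N}}\Def^{\,i}(\emptyset)$.
Already in abstract argumentation, that formula needs a hypothesis such as finitarity \cite{Dung95}.
Our argument does not use it.

Several ingredients are due to others.
The step in Lemma \ref{lem:exchange}, contraposing onto a minimal assumption, is taken from \cite{CT16nmr,CT16}, and a similar step is used for ASPIC$^+$ in \cite{MP13}.
It is observed in \cite[Section 5]{CT16} that Weak Contraposition makes a minimal conflicting set contain an assumption attacked by the others.
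Firmness adds control over where such an assumption lies.
The word `culprit' is borrowed from dispute derivations \cite{DKT06}.
The termination argument is a variant of an elementary case of the multiset method \cite{DM79}.
The proofs of (i), (ii) and (v) from the lemmas follow the standard pattern of \cite{Dung95,DMT07}.

\subsection{Other Work}

Heyninck, Pardo and Stra{\ss}er \cite{HPS17} view reverse attacks as contrapositive reasoning, and translate between ABA with and without them.
Dimopoulos et al.~\cite{DDKRUW24} model \abap\ by abstract set-to-set attacks, and secure complete and grounded extensions by relaxing the semantics.
We keep the original semantics.
Further treatments of \abap\ are \v Cyras's thesis \cite{Cyras17} and the comparative study \cite{HS21}.
We have not had access to the full texts of these two works, so the comparison above is with \cite{CT16nmr,CT16}.
We know of no earlier use of firm sets, and of no earlier counterexample to the theorem.

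\section{Concluding Remarks}
\label{sec:conclusion}

For flat \abap\ frameworks satisfying Weak Contraposition, one exchange property and one invariant account for the relationships among semantics considered here.
A least complete extension always exists.
The claims about completeness of preferred extensions and about the ideal extension are guaranteed for exactly those orderings that satisfy the Chain Condition.
The proof of Theorem \ref{thm:main} uses only monotonicity, finite witnesses and Lemma \ref{lem:exchange}, so it applies to any set-to-set attack relation with these three properties.

\section*{Appendix A. Proofs}

\begin{proof}[Proof of Theorem \ref{thm:main}]
(i) The empty set is admissible, since nothing attacks it.
Let $U$ be the union of a non-empty $\subseteq$-chain of admissible sets, and recall that attacks have finite witnesses.
If $U$ attacked itself, so would a member of the chain.
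If $B\att U$, then $B$ attacks a member of the chain, which attacks $B$ in return.
So $U$ is admissible, and Zorn's Lemma gives a preferred extension.

(ii) Let $E$ be preferred and $\alpha\in\Def(E)$.
By Lemma \ref{lem:fundamental}, $E+\alpha$ is admissible, so $\alpha\in E$.

(iii) and (iv) Let $G$ be the set of assumptions that belong to every complete extension, so that $G=\A$ if there is none.
By Lemma \ref{lem:growth}(ii) and Zorn's Lemma, $G$ has a $\subseteq$-maximal firm subset $S$.
It is admissible by Lemma \ref{lem:admissible}.
Let $\alpha\in\Def(S)$.
Every complete extension $E$ includes $S$, so $\alpha\in\Def(E)\subseteq E$.
Thus $S+\alpha\subseteq G$, and $S+\alpha$ is firm by Lemma \ref{lem:growth}(i).
By maximality, $\alpha\in S$.
So $S$ is complete, which gives $G\subseteq S$.
Hence the grounded extension is $G=S$.

(v) Let $P$ be the intersection of the preferred extensions, which is conflict-free by (i).
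Let $I$ be the union of all admissible subsets of $P$.
Then $I$ is conflict-free and $I\subseteq\Def(I)$, so $I$ is admissible by Lemmas \ref{lem:firm} and \ref{lem:admissible}.
As the greatest admissible subset of $P$, it is the only ideal extension.
Let $\alpha\in\Def(I)$.
By (ii), $\alpha\in\Def(E)\subseteq E$ for every preferred extension $E$.
So $I+\alpha\subseteq P$, and $I+\alpha$ is admissible by Lemma \ref{lem:fundamental}.
Hence $\alpha\in I$, and $I$ is complete.
\end{proof}

\end{document}
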